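# A Short Convergence Proof for Asynchronous Parallel Learning with Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for *AsynGrad* (Sun, 2016) gives a learning rate and a number of updates with which stochastic learning reaches a target accuracy $\epsilon$ despite gradient errors. Standard proofs of such results bound the squared distance to the optimum by a sum of two terms. They lose a factor of two in doing so, and recover it from the descent lemma. We give a proof that needs neither step. The bound for one update is a weighted average of a contracted distance and the target, so it is at most the larger of the two. This proves the theorem with its original assumptions and constants. On a convex domain it also improves $\epsilon$ to $\epsilon/2$, which is the best possible constant.

## 1 Introduction

Stochastic gradient descent (SGD) can be run by several threads that share a weight vector without locks (Niu et al., 2011). With dense features, the threads overwrite weights that others are reading, and the computed gradients contain errors. Sun (2016) studied this procedure under the name *AsynGrad* and proved that it approaches the optimum when the errors satisfy a one-sided bound. The same theorem is stated for a search-based learning method by Sun et al. (2015).

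Existing analyses of constant-step SGD start from a recursion for the expected squared distance to the optimum (Nemirovski et al., 2009). They solve it to obtain a decaying term plus a residual term. For example, Niu et al. (2011, Section 5) subtract a steady state, unroll the recursion, and give half of the error budget to each term. Sun (2016) follows this plan. Mania et al. (2015) simplify the treatment of asynchrony and arrive at a recursion of the same kind. Short analyses of serial SGD also end with two terms (Schmidt, 2014; Gower et al., 2019; Weissmann, 2026).

For Sun's theorem, each term is bounded by $\epsilon/q$, where $q$ is the Lipschitz constant of the gradient. The resulting factor of two is cancelled by the descent lemma, which is proved by integrating the gradient along a segment.

We show that the squared distance is at most $\epsilon/q$ in the first place. For $0<h<1$ and $a\ge0$,

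$$(1-2h)a+hr\;\le\;(1-h)\cdot(1-h)a+h\cdot r\;\le\;\max\{(1-h)a,\ r\}.$$

A maximum does not accumulate from step to step. There is therefore no steady state to find, no series to sum and no budget to divide. The Cauchy–Schwarz inequality then replaces the descent lemma.

Both underlying ideas have precedents. The one-step estimate with coefficient $1-2h$ is that of Nemirovski et al. (2009), with a term added for gradient errors. Spending part of a contraction to absorb a disturbance is standard in the theory of input-to-state stability (Jiang and Wang, 2001), which Sontag (2021) applies to perturbed gradient methods. Recursions with a maximum, and their iteration, appear in Noroozi et al. (2016, Definition 5 and Eq. (20)). Our contribution is to see that the displayed inequality gives this form with exactly the constants of Sun's theorem, over its whole range of learning rates. The proof invokes none of these results.

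## 2 *AsynGrad* and Its Convergence Theorem

### 2.1 *AsynGrad* Algorithm

Each thread repeatedly draws a training sample $z$, computes a possibly erroneous gradient $s_z(w)$, and subtracts a multiple of it from the shared weights $w$. We use the model in which Sun (2016) analyzes this procedure. Starting from a fixed $w_0$,

$$w_{n+1}=w_n-\gamma\, s_{z_n}(w_n), \tag{1}$$

where $\gamma$ is the learning rate and the sample $z_n$ is independent of $w_n$. Write $s(w)=\mathbb E_z[s_z(w)]$.

### 2.2 Theoretical Analysis of *AsynGrad*

Let $f$ be a differentiable objective with minimizer $w^*$. As in Sun's proof, the minimization is unconstrained, so $\nabla f(w^*)=0$. Let $\mathcal W$ be a set containing $w^*$ and the iterates.

The assumptions are those of Sun (2016), with constants $c,q,\kappa>0$. For all $w,w'\in\mathcal W$, the objective is strongly convex and its gradient is Lipschitz:

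$$f(w')\ge f(w)+(w'-w)^T\nabla f(w)+\frac c2\|w'-w\|^2, \tag{2}$$

$$\|\nabla f(w')-\nabla f(w)\|\le q\|w'-w\|. \tag{3}$$

The update terms and the learning rate satisfy

$$\|s_z(w)\|\le\kappa, \tag{4}$$

$$\gamma c<1. \tag{5}$$

**Theorem 1** (convergence and rate; Sun, 2016)**.** *Assume (2)–(5), and let $\epsilon>0$ and $\beta\ge1$. Suppose that, for some $\tau<c\epsilon/(2q)$, every iterate $w$ satisfies*

$$[\nabla f(w)-s(w)]^T(w-w^*)\le\tau. \tag{6}$$

*Let $a_0=\|w_0-w^*\|^2$ and*

$$\gamma=\frac{c\epsilon-2\tau q}{\beta q\kappa^2}. \tag{7}$$

*Then $\mathbb E[f(w_t)-f(w^*)]\le\epsilon$ for every integer $t\ge0$ such that*

$$t\ge\frac{\beta q\kappa^2\log(qa_0/\epsilon)}{c(c\epsilon-2\tau q)}. \tag{8}$$

Sun takes $t$ to be the ceiling of the right side of (8), and writes $\tau\le c\epsilon/(2q)$. At equality, (8) divides by zero, so the strict inequality excludes no case in which the statement is defined. When $qa_0\le\epsilon$, every $t\ge0$ is allowed, with $\log0=-\infty$.

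The argument also gives a sharper constant.

**Corollary 2.** *If $\mathcal W$ is convex, Theorem 1 holds with the conclusion $\mathbb E[f(w_t)-f(w^*)]\le\epsilon/2$.*

Section 4 proves both statements and does not depend on Section 3.

## 3 Comparison and Examples

### 3.1 Comparison with Existing Proofs

Part of the length of Sun's proof is routine algebra, so we also compare with the shortest adaptation of the standard argument that we know. Put $a_n=\mathbb E\|w_n-w^*\|^2$, $h=c\gamma$ and $r=\epsilon/q$. That argument derives $a_{n+1}-r\le(1-h)(a_n-r)$ and unrolls it to $a_t\le e^{-ht}a_0+r\le2r$. It then applies the descent lemma in the form

$$f(w)-f(w^*)\le\frac q2\|w-w^*\|^2. \tag{9}$$

One can instead unroll with the coefficient $1-2h$, as Schmidt (2014) does for unbiased gradients. This needs $1-2h\ge0$, so the range $1/2<h<1$ allowed by (5) would require a separate argument.

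Table 1: Ingredients used after the one-step estimate, which all three proofs need.

| | Sun (2016) | Shortened standard proof | This paper |
|---|---|---|---|
| Treatment of the recursion | Find the steady state, expand around it, unroll | Subtract $r$, unroll | Iterate a maximum |
| Bound on $a_t$ | $r+r$ | $r+r$ | $r$ |
| From distance to objective | Descent lemma | Descent lemma | Cauchy–Schwarz |
| Where (3) is used | Segment from $w^*$ to $w_t$ | Segment from $w^*$ to $w_t$ | The two endpoints |

The shortened standard proof is already brief. Our gain over it lies mainly in ingredients rather than in lines: we remove its only auxiliary lemma and its two-term bound, while proving a stronger bound on the distance.

### 3.2 Examples

**The descent lemma is not used implicitly.** The proof of Theorem 1 uses (2) and (3) only between $w^*$ and an iterate, and these instances do not imply (9). Take $f(w)=5w^2-2w^3$, $c=2$ and $q=4$, with the stationary point $w^*=0$ and the point $w=1$. Since $f(1)=3$ and $f'(1)=4$, both (2) and (3) hold for this pair in either order. However, (9) would read $3\le2$.

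**The constant in Corollary 2 is optimal.** Take $f(w)=w^2/2$, $s_z(w)=w$, $c=q=\epsilon=1$ and $\tau=0$. For $0<h\le1/2$, set

$$w_0=\kappa=e^{h/2},\qquad \mathcal W=[-\kappa,\kappa],\qquad \beta=e^{-h}/h\ge1.$$

All assumptions hold, (7) gives $\gamma=h$, and the right side of (8) equals $1$. The error $f(w_1)=(1-h)^2e^h/2$ tends to $1/2$ as $h\to0$.

## 4 Proof

We bound the effect of one update and then iterate. Write

$$x_n=w_n-w^*,\qquad a_n=\mathbb E\|x_n\|^2,\qquad h=c\gamma\in(0,1),\qquad r=\epsilon/q.$$

Each $x_n$ is bounded, by (1) and (4), so all expectations below are finite. Since $\beta\ge1$, (7) and (8) give

$$2\tau+\gamma\kappa^2\le cr,\qquad e^{-ht}a_0\le r. \tag{10}$$

### 4.1 Recursion Formula

Applying (2) to $w^*$ and $w_n$ in both orders gives

$$\frac c2\|x_n\|^2\;\le\; f(w_n)-f(w^*)\;\le\; x_n^T\nabla f(w_n)-\frac c2\|x_n\|^2. \tag{11}$$

Hence $x_n^Ts(w_n)\ge c\|x_n\|^2-\tau$ by (6). Expand $\|x_n-\gamma s_{z_n}(w_n)\|^2$ and take expectations. Since $z_n$ is independent of $w_n$,

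$$
\begin{aligned}
a_{n+1}&\le a_n-2\gamma(ca_n-\tau)+\gamma^2\kappa^2 &&\text{by (4)}\\
&\le(1-h)\cdot(1-h)a_n+h\cdot r &&\text{by (10) and } 1-2h\le(1-h)^2\\
&\le\max\{(1-h)a_n,\ r\} &&\text{since the weights are positive and sum to } 1.
\end{aligned}
\tag{12}
$$

### 4.2 Bounds

Because $(1-h)r\le r$, induction on (12) gives $a_t\le\max\{(1-h)^ta_0,\ r\}$. By $1-h\le e^{-h}$ and (10), this maximum is $r$. Now (11), the Cauchy–Schwarz inequality and (3) give

$$\mathbb E[f(w_t)-f(w^*)]\le\mathbb E[x_t^T\nabla f(w_t)]\le qa_t\le qr=\epsilon.$$

This proves Theorem 1. □

For Corollary 2, the segment from $w^*$ to $w_t$ lies in $\mathcal W$, so (3) gives

$$f(w_t)-f(w^*)=\int_0^1x_t^T\nabla f(w^*+\theta x_t)\,d\theta\le\frac q2\|x_t\|^2.$$

Taking expectations and using $a_t\le r$ yields $\epsilon/2$. □

## 5 Conclusions

With the learning rate of Sun (2016), each update either shrinks the expected squared distance by a factor of $1-c\gamma$ or leaves it at most $\epsilon/q$. The convergence theorem for *AsynGrad* follows from this fact and the Cauchy–Schwarz inequality. The descent lemma is unnecessary for the theorem. Where it applies, it halves the guaranteed error, and no smaller constant is possible.
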